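# Testing Product Graph Structure from a Bounded Number of Smooth Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning product graphs assume that the graph behind the data is a Kronecker, Cartesian or strong product. This paper determines how well that assumption can be checked from $M\le n$ Gaussian smooth signals on $n$ nodes. The unknown graph has bounded weighted degrees and satisfies a Sobolev inequality that is weaker than the usual spectral gap. Its edges are otherwise arbitrary in number and position. Under the null hypothesis it is a product, in a given node arrangement, of a fixed number of large factors with $O(\sqrt n)$ nodes, bounded degrees, and weights bounded above and below.

Once $M$ exceeds a constant, the smallest detectable squared Frobenius distance from the null is $\sqrt n/M$. This rate is exact up to constants when the null graphs have a spectral gap, and up to a factor $1+(\log n)/M$ in general. For Cartesian products of three or more factors, one of them triangle-free, it is exact for every $M\ge3$. Our test fits a candidate graph by exhaustive search and then verifies it in polynomial time. Nonnegativity of the weights is essential: with signed weights, verification can require a squared distance of order $n/M$.

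## I. Introduction

Graph signal processing describes data through a graph on which the data vary smoothly. When this graph is unknown, it has to be learned. For multiway data, such as measurements indexed by place and time, it is attractive to model the graph as a product of small factors [2]. Lodhi and Bajwa [1] proposed learning Kronecker, Cartesian and strong products in this way. Their main statistical argument is that one signal contains many observations of each factor, so very few signals should be needed.

The argument holds only if the graph really is a product. In [1], the product type is chosen by comparing prediction errors on wind and fMRI data. Such a comparison ranks the fitted models, but it cannot show that any of them is correct. The obvious check is to learn an unrestricted graph and compare it with the fit. That gives up the advantage of the product model, since unrestricted structure learning needs a number of signals that grows with $n$ [7].

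The objective of this work is to check the product assumption with a bounded number of signals. The obstacle is that an unmodeled edge can join any of about $n^2$ pairs of nodes, and a few signals cannot locate it. We show that such edges can be detected without being located.

### A. Prior work

Algorithms for learning product graphs appear in [1], [3], [4]. Shi and Mishne give Frobenius error bounds for Cartesian [5] and Kronecker [6] products, assuming sparsity and a bounded Laplacian spectrum. These works take the product structure as given. Tests of separability [10], [11] concern a Kronecker product of covariance matrices, which is a different model.

For a fully specified covariance matrix, the tests of Chen, Zhang and Zhong [8] and Cai and Ma [9] detect squared Frobenius distances of order $n/M$ after whitening. For a bounded-degree graph and bounded $M$, this means that a constant fraction of the graph must change. Verzelen and Villers [12] test a Gaussian graphical model through nodewise regressions on possible extra neighbors.

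The closest results in spirit concern Ising models. Daskalakis, Dikkala and Kamath [13] use ferromagnetism to improve independence tests. Gangrade, Nazer and Saligrama [14] show that testing can be much cheaper than learning when edges are deleted from forests or high-temperature ferromagnets. Here edges may also be inserted anywhere, and there is no weak-dependence assumption of that kind. We know of no earlier minimax result for testing product graph structure.

We use several standard ideas: estimation of a squared norm by cross products [8], [9], mixture lower bounds [15], truncation of Green's functions [16], and likelihood maximization over a finite sieve [17]. None of our proofs relies on the error bounds of [1].

### B. Our contributions

All upper bounds below hold in the class of Sec. II, which requires bounded weighted degrees and a Sobolev inequality.

Our first contribution is deterministic. Given a bounded-degree candidate graph with comparable weights, $O(n)$ second moments of the signals control the entire difference between the candidate and the true graph. The only obstruction is that two distant regions of the candidate may be woven together in the true graph. We exclude this for a class of candidates that includes three-dimensional grids, and show how to detect it for all other candidates.

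Our second contribution is a polynomial-time test built on this fact. Its power does not depend on how the candidate was obtained from separate data.

Our third contribution is the minimax rate $\sqrt n/M$ for testing product structure with such factors of size $O(\sqrt n)$. It holds for all three products once $M$ exceeds a constant, with a loss of at most $1+(\log n)/M$ when there is no spectral gap. For bounded $M$, this lowers the number of altered edges needed for detection from order $n$ to about $\sqrt n$.

### C. Notation and organization

A graph $G$ has a symmetric nonnegative weight matrix $W$ with zero diagonal, and Laplacian $L=\operatorname{diag}(W\mathbf 1)-W$. Its spectral gap is $\lambda_2(L)$. We write $J=\mathbf 1\mathbf 1^T/n$, $e_v$ for a coordinate vector, and $\bar f$ for the average of a vector $f$. Vector norms are unnormalized.

The Kronecker, Cartesian and strong products of $W_1,\dots,W_K$ have weight matrices $\bigotimes_kW_k$, $\bigoplus_kW_k$ and $\bigotimes_k(W_k+I)-I$.

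We fix $b\ge2$, $K\ge2$ and an error level $\alpha\in(0,1/2)$. Positive constants $c,C$ depend only on fixed parameters and may change from line to line. Throughout, $n$ and all factor sizes exceed such a constant.

Sec. II formulates the problem and Sec. III gives the deterministic result. Sec. IV presents the tests and lower bounds, and Sec. V concludes. Proofs are in the appendices.

## II. Probabilistic Problem Formulation

As in [1], we observe independent signals $x_1,\dots,x_M\sim\mathcal N(0,L^\dagger)$. The graph belongs to the class $\mathcal C(b)$ defined by
$$
\max_vL_{vv}\le b,\qquad \|f-\bar f\mathbf 1\|_6^2\le b\,f^TLf\quad\text{for all }f\in\mathbb R^n. \tag{1}
$$
Graphs in this class are connected. They may be dense and may have arbitrarily small weights.

A graph is **$b$-bounded** if it is connected, every node has at most $b$ neighbors, and all edge weights lie in $[1/b,b]$.

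Fix a product type and an arrangement of the nodes as $[n_1]\times\dots\times[n_K]$, with every $n_k\le b\sqrt n$. The **null family** $\mathcal P\subset\mathcal C(b)$ is any nonempty set of products of this type with $b$-bounded factors. In particular, the edges and weights of the factors may be completely unknown.

We measure distance by
$$
\rho(G,G_0)=\sum_v\Big(\sum_u|W_{vu}-W^0_{vu}|\Big)^2\ \ge\ \|W-W^0\|_F^2 .
$$
The two sides are comparable when both graphs have bounded degree. Let $\rho^*(\mathcal P,M)$ be the infimum of the $r$ for which some test of
$$
H_0:\ G\in\mathcal P\qquad\text{against}\qquad H_1:\ G\in\mathcal C(b),\quad \inf_{G_0\in\mathcal P}\rho(G,G_0)\ge r
$$
has both worst-case error probabilities at most $\alpha$.

*Remark 1.* Since $\|\cdot\|_6\le\|\cdot\|_2$, the spectral gap assumed in [5], [6] implies the second condition in (1).

Condition (1) also holds, with a larger constant, for every Cartesian or strong product of $K\ge3$ bounded factors of comparable sizes. To see this, tour a spanning tree of each factor and pull $f$ back to a function $F$ on a box in $\mathbb Z^K$. Every node has a preimage and every edge has boundedly many. Now apply the Sobolev inequality for boxes with comparable sides,
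$$\|F-\bar F\mathbf 1\|_{2K/(K-2)}^2\le C\|\nabla F\|_2^2 .$$
Two-dimensional grids do not satisfy (1) with fixed $b$.

## III. Local Moments Determine the Graph

Let $G_0$ be a $b$-bounded candidate with Laplacian $L_0$. The neighborhoods $N(v)$ and $N[v]=N(v)\cup\{v\}$ and the hop distance $\operatorname{dist}$ always refer to $G_0$. Set
$$
s_0=\lceil(56b^2(b+1))^4\rceil,\quad R=s_0+1,\quad \theta=\frac1{8bs_0^2},\quad \delta=\frac18\Big(\frac\theta b\Big)^{s_0}.
$$
Define
$$
Z=L_0L^\dagger-I+J,\qquad \Xi=\sum_{\operatorname{dist}(v,u)\le R}Z_{vu}^2 .
$$
The matrix $Z$ is the deviation of $\mathbb E[(L_0x)x^T]$ from its value when $G=G_0$. The sum $\Xi$ involves only $O(n)$ of its entries.

We call $G_0$ **rigid** if either

- it is triangle-free and 3-edge-connected, or
- it is a Cartesian product of at least three factors, each with at least $s_0$ nodes, one of which is triangle-free.

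An **$s$-ladder** is a set of $s$ ordered pairs $(v,y)$, called rungs, with two properties. The rungs involve $2s$ distinct nodes. Also, some walk of at most $4s_0s$ steps in the Cartesian product $G_0\oplus G_0$ visits $(v,y)$ or $(y,v)$ for every rung. Counting walks and their marked steps shows that there are at most $n^2e^{C_0s}$ such ladders, for a constant $C_0$.

**Theorem 1.** *Let $G\in\mathcal C(b)$, let $G_0$ be $b$-bounded, and write $\rho=\rho(G,G_0)$. Then $\Xi\le C\rho$. Conversely:*

*(a) If $G_0$ is rigid, then $\Xi\ge c\rho$.*

*(b) Let $1\le s\le n/(2s_0)$, and suppose that no $s$-ladder has $Z_{vy}\ge\delta$ on every rung. Then $\Xi\ge c\rho/s$. If also $\lambda_2(L_0)\ge1/b$, then $\Xi\ge c\min\{\rho,n/s\}$.*

The proof is in Appendix A. It is based on the observation that $N(v)$ separates $v$ from the remaining nodes when the candidate is correct. Extra edges let current leak past this separator. Since all weights are nonnegative, different leaks cannot cancel.

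*Remark 2.* Some hypothesis is needed for the converse. Take a bipartite $b$-bounded $G\in\mathcal C(b)$. Form $G_0$ from the Schur complements of $L$ onto its two sides, joined by one edge. Outside two rows, $Z_{vu}=O(1/n)$ whenever $u$ and $v$ are on the same side. Hence $\Xi=O(1)$, although $\rho$ has order $n$.

## IV. Algorithm for Testing Product Graphs

### A. Verifying a candidate graph

> **Algorithm 1: Graph verification**
>
> **Input:** A candidate $G_0$ and two groups of $m$ signals.
>
> 1. Add an independent $\mathcal N(0,J)$ vector to each signal $x_j$, and set $r_j=(L_0+J)x_j$.
> 2. From group $i$, form $\widehat Z^{(i)}=\frac1m\sum_jr_jx_j^T-I$. **Reject** if
> $$T=\sum_{\operatorname{dist}(v,u)\le R}\widehat Z^{(1)}_{vu}\widehat Z^{(2)}_{vu}>C_1\frac{\sqrt n}m .$$
> 3. Set $s=\lceil C_2(\log n)/m\rceil$. Using the first group, **reject** if some $s$-ladder $F$ has
> $$Y_F=\frac1{ms}\sum_j\sum_{(v,y)\in F}r_j(v)\operatorname{sgn}x_j(y)\ge c_1 .$$
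>
> **Output:** Accept if no step rejects.

**Theorem 2.** *Fix $a\ge1$. There are constants $C_1,C_2,c_1,\eta,C$ such that, for every $G\in\mathcal C(b)$ and $b$-bounded $G_0$, each conclusion below holds with probability at least $1-\alpha$.*

*(a) Let $G_0$ be rigid and $m\ge1$. Algorithm 1 without Step 3 accepts if $\rho\le a\sqrt n/m$, and rejects if $\rho\ge C\sqrt n/m$.*

*(b) Let $m\ge C$. Algorithm 1 accepts if $\rho\le a\sqrt n/m$ and $|W-W^0|\le\eta W$ entrywise. It rejects if $\rho\ge C\kappa\sqrt n/m$. Here $\kappa=1$ if $\lambda_2(L_0)\ge1/b$, and $\kappa=1+(\log n)/m$ otherwise.*

*(c) Let $G_0$ be rigid. There is a polynomial-time test using one signal that accepts if $G=G_0$ and rejects if $\rho\ge C\sqrt n$.*

The proof is in Appendix B.

### B. Kronecker, Cartesian and strong graphs

To test the whole family $\mathcal P$, split the signals into three groups. Fit a candidate in $\mathcal P$ to the first group, and verify it with the other two.

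**Theorem 3.** *Let $\mathcal P$ be a null family of any of the three types, as in Sec. II, and let $3\le M\le n$.*

*(a) If all graphs in $\mathcal P$ are rigid, then $\rho^*(\mathcal P,M)\le C\sqrt n/M$.*

*(b) If $M\ge C$ and all graphs in $\mathcal P$ have $\lambda_2\ge1/b$, then $\rho^*(\mathcal P,M)\le C\sqrt n/M$.*

*(c) If $M\ge C$, then in all cases*
$$\rho^*(\mathcal P,M)\le C\Big(1+\frac{\log n}M\Big)\frac{\sqrt n}M .$$

The proof is in Appendix C.

*Remark 3.* Running the test for each of the three types gives a confidence set for the product type. This set can be empty, so the procedure can report that none of the product models fits.

### C. Sample complexity

The next theorem, proved in Appendix D, shows that the rate is optimal and that it depends on nonnegativity.

**Theorem 4.** *Let $1\le M\le n$.*

*(a) If $\mathcal P$ contains a graph in $\mathcal C(b/2)$, then $\rho^*(\mathcal P,M)\ge c\sqrt n/M$. This remains true with $\|W-W^0\|_F^2$ in place of $\rho$.*

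*(b) Let $G_0$ be $b$-bounded with $\lambda_2(L_0)\ge1/b$. Allow all symmetric $L$ with $L\mathbf 1=0$ and $L_0/2\preceq L\preceq2L_0$, without sign constraints. No test with both errors at most $\alpha$ separates $L=L_0$ from $\|L-L_0\|_F^2\ge cn/M$.*

For graph Laplacians we have $\|L-L_0\|_F^2\le2\rho$. Comparing part (b) with Theorem 2 therefore shows that the sign constraint is worth a factor of order $\sqrt n$.

### D. Computational complexity

Steps 1 and 2 take $O(nm)$ operations, since only $O(n)$ entries of $\widehat Z^{(i)}$ are needed. With the constants of Appendix B, Step 3 examines $O(n^5)$ ladders.

The fit used to prove Theorem 3 is an exhaustive search. It can be replaced by any estimator with values in $\mathcal P$. This never affects the guarantee under $H_1$. The guarantee under $H_0$ holds whenever the estimator meets the acceptance conditions of Theorem 2.

## V. Conclusion

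Within the class (1), product structure with bounded factors of size $O(\sqrt n)$ can be tested from a bounded number of signals. The separation rate is $\sqrt n/M$, up to a logarithm in the general case. We have not determined whether that logarithm is necessary. Two-dimensional grids and unknown node arrangements are not covered. The constants in the proofs are very large, and we make no claim about numerical performance.

## Appendix A: Proof of Theorem 1

Let $\Delta=L-L_0$, and let $z_v$ be row $v$ of $Z$, written as a column. Then
$$
L(e_v+z_v)=L_0e_v,\qquad z_v=-L^\dagger\Delta e_v,\qquad \mathbf 1^Tz_v=0. \tag{2}
$$
Put
$$\xi_v=\max_{\operatorname{dist}(v,u)\le R}|Z_{vu}|,\qquad \rho_v=\sum_u|W_{vu}-W^0_{vu}| .$$
Thus $\sum_v\xi_v^2\le\Xi$, $\rho=\sum_v\rho_v^2$, and $\rho_v\le\|\Delta e_v\|_1\le2\rho_v\le C$. A vector $f$ is *harmonic* at $y$ if $(Lf)(y)=0$.

**Step 1: Decay of the covariance.** We claim that
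$$
\|L^\dagger e_v\|_4\le14b. \tag{3}
$$
Let $g=L^\dagger e_v$, with median $\mu$. Suppose that $g\ge\mu+t$ at $k\ge1$ nodes, where $t>0$, and put $f=\min\{(g-\mu)_+,t\}$. Since $f$ is a nondecreasing 1-Lipschitz function of $g$,
$$f^TLf\le f^TLg=f(v)-\bar f\le t .$$
The vector $f$ equals $t$ at $k$ nodes and vanishes at no fewer than $k$ nodes. So (1) gives $k^{1/3}t^2/4\le bt$, that is, $t\le4bk^{-1/3}$.

The same argument applies to $-g$. Summing fourth powers gives $\|g-\mu\mathbf 1\|_4\le7b$. Since $\bar g=0$, we have $\|g\|_4\le2\|g-\mu\mathbf 1\|_4$, which proves (3).

By (2) and (3), $\|z_v\|_\infty\le28b\rho_v$. Hence $\Xi\le C\rho$.

**Step 2: Potentials.** Let $h_v$ equal $1$ at $v$, vanish on $N(v)$, and be harmonic elsewhere. Then $0\le h_v\le1$. By (2), $e_v+z_v-h_v$ is harmonic outside $N[v]$ and equals $z_v$ on $N[v]$. The maximum principle gives
$$
\|e_v+z_v-h_v\|_\infty\le\xi_v. \tag{4}
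$$
Consequently,
$$
\sum_{y\ne v}h_v(y)\le n\xi_v,\qquad h_v(y)\le2\xi_v\ \text{ if }0<\operatorname{dist}(v,y)\le R. \tag{5}
$$
Let $U_v=\{y:h_v(y)>4\xi_v\}$. We claim that
$$
|U_v|<s_0,\qquad \sum_{w\notin N[v]\cup U_v}W_{vw}\le C\xi_v. \tag{6}
$$

For $\epsilon\ge0$, put $f=\min\{h_v,\epsilon\}$ and $q=Lf$. We have $q\ge0$ outside $N[v]$, $|q|\le b\epsilon$ on $N[v]$, and $\mathbf 1^Tq=0$. Therefore $\|q\|_1\le2b(b+1)\epsilon$. By (3),
$$\|f-\bar f\mathbf 1\|_4=\|L^\dagger q\|_4\le s_0^{1/4}\epsilon/2 .$$
If $h_v\ge\epsilon>0$ at $s_0$ nodes, this forces $\bar f\ge\epsilon/2$. But (5) gives $\bar f\le\xi_v+\epsilon/n$, so $\epsilon\le4\xi_v$. This proves the first claim.

The second claim is trivial if $\xi_v>1/8$. Otherwise take $\epsilon=4\xi_v$. For $w\notin N[v]\cup U_v$,
$$q(w)=\sum_yW_{wy}\big(h_v(y)-f(y)\big)\ge W_{wv}/2 .$$
The bound on $\|q\|_1$ completes the proof of (6).

Next let $o_v=\sum_{w\notin N[v]}W_{vw}$ and $g=h_v-e_v$. This vector vanishes on $N[v]$, and $(Lg)(w)=W_{vw}$ elsewhere. By (1),
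$$\|g\|_\infty^2\le4b\,g^TLg\le4b\,o_v\|g\|_\infty .$$
Thus (4) gives $\|z_v\|_\infty\le\xi_v+4bo_v$. Applying $\Delta e_v=-Lz_v$ to the entries in $N(v)$ yields
$$
\rho_v\le C(\xi_v+o_v). \tag{7}
$$

**Step 3: Anchored nodes.** An edge of $G$ is *strong* if its weight is at least $\theta$. The strong edges form a graph $G_\theta$ of degree at most $b/\theta$. Harmonicity gives
$$
h_v(y')\ge(\theta/b)\,h_v(y)\quad\text{if $yy'$ is strong and }y'\notin N[v]. \tag{8}
$$
An edge of $G_0$ is *retained* if it is also strong. Let $A$ be the set of *anchored* nodes, meaning those whose component in the graph of retained edges has at least $s_0$ nodes.

Take $v\in A$ and $w\notin N[v]$. We show that $W_{vw}\le C\xi_w$. Harmonicity at $v$ gives $W_{vw}\le b\,h_w(v)$, so it suffices to bound $h_w(v)$.

- If $\operatorname{dist}(v,w)\le R$, use (5).
- Otherwise choose $s_0$ nodes, including $v$, that are connected by retained edges. They avoid $N[w]$, so (8) gives $h_w\ge8\delta\,h_w(v)$ on all of them. By (6), one of them lies outside $U_w$. Hence $h_w(v)\le\xi_w/(2\delta)$.

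Together with (6), this gives
$$
\sum_{v\in A\setminus N[w]}W_{vw}\le C\xi_w,\qquad o_v^2\le C\xi_v^2+2s_0\sum_{w\notin N[v]}W_{vw}^2 .
$$
Sum the second inequality over $v\in A$, and then apply the first inequality and (7). We obtain
$$
\sum_{v\in A}\rho_v^2\le C\Xi,\qquad\text{and hence}\qquad \rho\le C(\Xi+|A^c|). \tag{9}
$$

**Step 4: Good nodes.** Call $v$ *good* if $\xi_v\le\delta$, and *bad* otherwise. At most $\Xi/\delta^2$ nodes are bad. Let $Q_v$ be the component of $v$ in $G_\theta-N(v)$. Good nodes have the following three properties.

**(P1)** We have $|Q_v|<s_0$. Every $y\in Q_v\setminus\{v\}$ satisfies $\operatorname{dist}(v,y)>R$ and $Z_{vy}\ge\delta$.

Indeed, by (8), every node within $s_0$ steps of $v$ in $Q_v$ has $h_v\ge8\delta$, and so lies in $U_v$. By (6), these nodes exhaust $Q_v$. Now use (4) and (5).

**(P2)** For each $u\in N(v)$, there is a strong path from $v$ to $u$ whose interior nodes lie in $Q_v\cap Q_u$.

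By (2) and (4), $(Lh_v)(u)\le-1/b+2b\delta\le-1/(2b)$. Let $P$ be the component of $u$ in the strong graph induced on $U_v\cup\{u\}$. If $v\notin P$, then $h_v$ is harmonic on $P\setminus\{u\}$, and
$$
(Lh_v)(u)=\sum_{p\in P,\ y\notin P}W_{py}\big(h_v(p)-h_v(y)\big)\ge-s_0^2\theta-4bs_0\delta>-\frac1{2b}.
$$
The two terms account for $y\in U_v$ and $y\notin U_v$. This is a contradiction, so $P$ contains a simple path from $v$ to $u$. Its interior avoids $N(v)$ and therefore lies in $Q_v$. By (P1) it also avoids $N(u)$, and so lies in $Q_u$.

**(P3)** If $v\ne v'$ are good, $\operatorname{dist}(v,v')\le R-1$, and $Q_v\cap Q_{v'}\ne\emptyset$, then $v'\in N(v)$.

Otherwise (P1) shows that $Q_{v'}$ avoids $N(v)$. Then $v'\in Q_v$, which contradicts (P1).

**Step 5: Proof of (a).** Consider a retained component with fewer than $s_0$ nodes. By rigidity, some edge $vu$ of $G_0$ leaves it and lies in no triangle. In the Cartesian case, take an edge in the direction of the triangle-free factor. This edge is not strong.

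We show that there is a bad node within $s_0+1$ steps of $v$ in $G_0\cup G_\theta$. Suppose that there is none.

The path in (P2) has an interior node. Let $H$ be the component of its interior in $G_\theta-N[v]$. Then $H\subset Q_v\cap Q_u$. If a strong edge joins $H$ to $u'\in N(v)$, then $H\subset Q_{u'}$. By (P3) and the choice of $vu$, we must have $u'=u$. Thus every strong edge leaving $H$ ends at $v$ or $u$.

Let $H_0$ be a component of the subgraph of $G_0$ induced on $H$. It has fewer than $s_0$ nodes. Rigidity supplies three edges of $G_0$ leaving $H_0$, no two of which lie in a common clique. In the triangle-free case, any three will do. In the Cartesian case, take three different directions.

These three edges leave $H$, and by (P1) none of them ends at $v$ or $u$. The strong path given by (P2) for each edge therefore has $v$ or $u$ in its interior. Two of the paths share such a node. The endpoints of the corresponding two edges are within distance $s_0$ of one another. By (P3) they form a clique, which is a contradiction.

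Every unanchored node is therefore a bounded number of steps from a bad node in the bounded-degree graph $G_0\cup G_\theta$. Hence $|A^c|\le C\Xi$, and (9) proves (a).

**Step 6: Proof of (b).** Let $O$ be the set of endpoints of strong edges that are not in $G_0$. Each retained component with fewer than $s_0$ nodes has an edge of $G_0$ leaving it. By (P2), the component contains a bad node or a node of $O$. Thus
$$
|A^c|\le s_0\big(|O|+\Xi/\delta^2\big). \tag{10}
$$

Set $t=2s_0s\le n$. By (P2) and the connectivity of $G_0$, every component of $G_\theta$ with fewer than $t$ nodes contains a bad node. Treat each such component as one *piece*.

Split every other component into connected pieces with between $t$ and $Ct$ nodes. To do so, repeatedly detach a minimal subtree with at least $t$ nodes from a rooted spanning tree, and merge the remainder with the last piece.

We claim that every piece meeting $O$ contains a bad node or a strong neighbor of one. Suppose that some piece violates this. It contains a node $v$ with a strong edge $vw$ not in $G_0$. Take a strong walk that starts with $w,v$ and visits $t$ distinct nodes of the piece in at most $2t$ steps. All nodes of this walk are good.

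When the walk first reaches $v$, place tokens at $w$ and $v$. From then on, a token at $p$ moves to the walker's new position whenever that position lies in $N(p)$. The following invariants hold for the token positions $p,p'$:

1. The walker lies in $Q_p\cap Q_{p'}$.
2. Either $p'\in Q_p\setminus\{p\}$ or $p\in Q_{p'}\setminus\{p'\}$.

Both hold initially, and the first is preserved by the definition of $Q_p$. The second implies $\operatorname{dist}(p,p')>R\ge2$, so at most one token moves at each step. If $p'$ moves to $y$, then $y\notin N[p]$, so $y\in Q_p\setminus\{p\}$. This preserves the second invariant.

Consider the $t$ times at which the walk first visits its $t$ nodes of the piece, starting from $v$. By the first invariant and (P1), any given node holds a token at fewer than $s_0$ of these times. We can therefore greedily select $t/(2s_0)=s$ disjoint token pairs.

Order each selected pair as $(p,y)$ with $y\in Q_p\setminus\{p\}$. The tokens trace a walk of at most $2t$ steps in $G_0\oplus G_0$, so these pairs form an $s$-ladder. By (P1), $Z\ge\delta$ on every rung. This contradicts the hypothesis and proves the claim.

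It follows that $|O|\le Cs\Xi$. By (10), $|A^c|\le Cs\Xi$, and (9) gives $\rho\le Cs\Xi$.

Finally, assume $\lambda_2(L_0)\ge1/b$. An edge of $G_0$ between $A$ and $A^c$ is not retained, so its two weights differ by at least $1/(2b)$. By (9),
$$
\frac{|A||A^c|}n\le b\,\mathbf 1_A^TL_0\mathbf 1_A\le C\sum_{v\in A}\rho_v^2\le C\Xi .
$$
If $|A^c|\le n/2$, this gives $\rho\le C\Xi$. Otherwise $n/2<|A^c|\le Cs\Xi$. ∎

## Appendix B: Proof of Theorem 2

After Step 1 of the algorithm, the signals have covariance $\Sigma=L^\dagger+J$ and precision $\Theta=L+J\preceq2bI$. Also $\mathbb E[rx^T]=I+Z$.

**The statistic $T$.** Independence of the groups gives $\mathbb ET=\Xi$. Let $\Gamma$ be the covariance matrix of the products $r(v)x(u)$ with $\operatorname{dist}(v,u)\le R$. Write $B=\mathbb E[rr^T]$ and $D=\mathbb E[rx^T]$. Wick's formula gives
$$\Gamma_{vu,v'u'}=B_{vv'}\Sigma_{uu'}+D_{vu'}D_{v'u}.$$
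By (3) and the bounded absolute row sums of $L_0$, the fourth powers of the entries of each of $\Sigma,B,D$ sum to at most $Cn$. Each node belongs to boundedly many pairs, so $\|\Gamma\|_F^2\le Cn$. Therefore
$$
\operatorname{Var}T\le\frac{2\|\Gamma\|_F\,\Xi}m+\frac{\|\Gamma\|_F^2}{m^2}\le C\Big(\frac{\sqrt n\,\Xi}m+\frac n{m^2}\Big).
$$
By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$
|T-\Xi|\le\Xi/2+C\sqrt n/m. \tag{11}
$$
Choose $C_1$ sufficiently large in terms of $a$. Theorem 1 and (11) then prove (a).

**Step 3 when a ladder is present.** Suppose that $Z\ge\delta$ on all rungs of $F$. On each rung,
$$\mathbb E[r(v)\operatorname{sgn}x(y)]=\sqrt{2/\pi}\,Z_{vy}/\sqrt{\Sigma_{yy}} .$$
By (3), this is at least a positive constant, which we call $2c_1$. Moreover, $\operatorname{Var}Y_F\le\max_vB_{vv}/m\le C/m$. So Step 3 rejects with probability at least $1-\alpha$ once $m\ge C$.

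If no such ladder exists, apply Theorem 1(b) and (11). Since $s\le C(1+(\log n)/m)$ and $n/s\gg\sqrt n$, this proves the rejection claim in (b).

**Step 3 when the candidate is accurate.** Assume $|W-W^0|\le\eta W$. Then $-\eta L\preceq\Delta\preceq\eta L$, and hence
$$\operatorname{Cov}(\Delta x)=\Delta L^\dagger\Delta\preceq\eta^2L\preceq2b\eta^2I .$$
Fix a ladder and split $Y_F$ according to $r=\Theta x-\Delta x$.

We have $\mathbb E[(\Theta x)x^T]=I$, and the rungs involve distinct nodes. The values of $\Theta x$ at the first coordinates of the rungs are therefore independent of the values of $x$ at the second coordinates. Conditionally on the latter, the first part of $Y_F$ is a centered Gaussian with variance at most $2b/(ms)$.

The second part is at most a maximum over $2^{ms}$ sign patterns. Each pattern gives a centered Gaussian with variance at most $2b\eta^2/(ms)$. With $c_2=c_1^2/(16b)$ and $\eta$ sufficiently small,
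$$
\Pr(Y_F\ge c_1)\le e^{-c_2ms}+2^{ms}e^{-c_2ms/\eta^2}\le2e^{-c_2ms}.
$$
Take $C_2=6/c_2$ and $m\ge2C_0/c_2$. There are at most $n^2e^{C_0s}=O(n^5)$ ladders. The probability that any of them causes rejection is at most $2n^2e^{-c_2ms/2}\le2/n$. Together with (11), this proves (b).

**One signal.** Consider the linear forms $y=x(u)\pm x(v)$ with $\operatorname{dist}(u,v)\le R+1$, including $u=v$. Let $\sigma_y$ and $\sigma_y^0$ be their variances under $G$ and $G_0$, and put $d_y=\sigma_y-\sigma_y^0$. Define
$$T'=\sum_y\Big(\frac{y^4}3-2\sigma_y^0y^2+(\sigma_y^0)^2\Big).$$
Each summand equals
$$
\tfrac13\big(y^4-6\sigma_yy^2+3\sigma_y^2\big)+2d_y(y^2-\sigma_y)+d_y^2 .
$$
Thus $\mathbb ET'=\sum_yd_y^2$, which vanishes when $G=G_0$. Orthogonality of Hermite polynomials, (3) and the Cauchy–Schwarz inequality give
$$
\operatorname{Var}T'=\sum_{y,y'}\Big(\tfrac83\operatorname{Cov}(y,y')^4+8d_yd_{y'}\operatorname{Cov}(y,y')^2\Big)\le C\big(n+\sqrt n\,\mathbb ET'\big).
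$$
Since $Z=L_0(L^\dagger-L_0^\dagger)$, polarization gives $\Xi\le C\,\mathbb ET'$. Reject when $T'>C\sqrt n$. Theorem 1(a) and Chebyshev's inequality prove (c). ∎

## Appendix C: Proof of Theorem 3

Put $m=\lfloor M/3\rfloor$ and $\epsilon_k=\sqrt{n_k/(nm)}$. Fix a factorization of every member of $\mathcal P$, and round the weights of factor $k$ to multiples of $\epsilon_k$. For large $n$, rounding preserves supports. Choose one member of $\mathcal P$ for each rounded tuple that occurs, and call this finite set $\mathcal S$.

Let $\widehat G$ maximize the likelihood of the first $m$ signals over $\mathcal S$. We first show that, for $G\in\mathcal P$, with probability at least $1-\alpha/2$,
$$
\|\widehat W-W\|_F^2\le C\sqrt n/m. \tag{12}
$$

**Separation of factors.** For $W,W'\in\mathcal P$ and every $k$, there is $t_k\in[0,C]$ such that
$$
\|W'-W\|_F^2\ge c\,\frac n{n_k}\,\|W_k'-t_kW_k\|_F^2. \tag{13}
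$$
For Cartesian and strong products, the $n/n_k$ diagonal blocks in mode $k$ equal the $k$th factor, so $t_k=1$ works. For Kronecker products, at least $n/n_k$ blocks of $W'-W$ have the form $\beta'W_k'-\beta W_k$ with $\beta'\ge c$ and $0\le\beta\le C$. Take the best ratio $\beta/\beta'$.

**A counting bound.** For every fixed $c>0$,
$$
\sum_{W'\in\mathcal S}\exp\big(-cm\|W'-W\|_F^2\big)\le e^{C\sqrt n}. \tag{14}
$$
To prove this, average (13) over $k$. Round $W_k'$ and $t_k$ to multiples of $\epsilon_k$, obtaining $V_k$ and $\tau_k$. Since the factors have $O(n_k)$ edges,
$$
m\|W'-W\|_F^2\ge c\sum_k\epsilon_k^{-2}\|V_k-\tau_kW_k\|_F^2-C\sum_kn_k .
$$
There are at most $Cn$ choices of each $\tau_k$. For fixed $\tau_k$, the sum over $V_k$ is bounded by a product over pairs of nodes.

Each of the $O(n_k)$ edges of $W_k$ contributes a bounded Gaussian sum. Each nonedge contributes at most $1+Ce^{-c\sqrt n}$, because nonzero rounded weights are at least $1/(2b)$ and $\epsilon_k^{-2}\ge\sqrt n/b$. Since $\sum_kn_k\le C\sqrt n$, this proves (14).

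**The likelihood.** Write $p_W$ for the density of $m$ signals. Let $W^*\in\mathcal S$ have the same rounded tuple as $W$. Their weights agree to relative error $C\max_k\epsilon_k$, so
$$D_{\rm KL}(p_W\|p_{W^*})\le Cmn\max_k\epsilon_k^2\le C\sqrt n .$$
The positive part of $\log(p_W/p_{W^*})$ has expectation at most this divergence plus one. By Markov's inequality, $p_{W^*}/p_W\ge e^{-C\sqrt n}$ with probability at least $1-\alpha/4$.

On positive definite matrices bounded by $2bI$, the function $\log\det$ is strongly concave in Frobenius norm, with parameter $(2b)^{-2}$. Hence
$$
\mathbb E\sqrt{p_{W'}/p_W}=\left(\frac{(\det\Theta\,\det\Theta')^{1/4}}{\det((\Theta+\Theta')/2)^{1/2}}\right)^m\le e^{-cm\|W'-W\|_F^2}.
$$
Apply Markov's inequality and (14), with half this exponent. For a sufficiently large $C'$, with probability $1-o(1)$, no $W'\in\mathcal S$ satisfies both $m\|W'-W\|_F^2>C'\sqrt n$ and $p_{W'}/p_W\ge e^{-C\sqrt n}$. This proves (12).

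**Entrywise accuracy.** By (12), (13) and $n_k\le b\sqrt n$, we have $\|\widehat W_k-t_kW_k\|_F\le C/\sqrt m$. Suppose that $m$ exceeds a large constant. Then $t_k\ge c$, the factor supports agree, and on every product edge
$$\widehat W_{uv}/W_{uv}=\big(1+O(m^{-1/2})\big)\prod_kt_k .$$
By (12), this ratio is $1+o(1)$ on some edge. It is therefore within $\eta$ of $1$ on every edge.

**The test.** Apply Algorithm 1 to $\widehat G$ and the next $2m$ signals, omitting Step 3 in case (a). Use Theorem 2 at level $\alpha/2$, with $b$ enlarged so that all graphs in $\mathcal P$ are $b$-bounded.

Under $H_0$, both graphs have bounded degree, so (12) gives $\rho(G,\widehat G)\le C\sqrt n/m$. The acceptance conditions therefore hold with probability at least $1-\alpha/2$.

Under $H_1$, we have $\widehat G\in\mathcal P$, so $\rho(G,\widehat G)$ is at least the distance from $G$ to $\mathcal P$. The rejection bounds of Theorem 2 give all three claims. ∎

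## Appendix D: Proof of Theorem 4

In each part we construct a mixture of alternatives whose $\chi^2$ divergence from the null is an arbitrarily small constant. This rules out a test with both errors at most $\alpha<1/2$.

**(a)** Take $G_0\in\mathcal P\cap\mathcal C(b/2)$, and set $\epsilon^2=\gamma/(M\sqrt n)$ for a small constant $\gamma$. Multiply each edge weight by $1+\epsilon\sigma_e$, where the $\sigma_e$ are independent uniform signs. The resulting graph $G_\sigma$ lies in $\mathcal C(b)$.

Rounding factor weights to multiples of $n^{-2}$ gives $e^{O(\sqrt n\log n)}$ matrices that approximate every member of $\mathcal P$ entrywise to within $Cn^{-2}$. Fix one such matrix. On each edge of $G_0$, it differs from $W_\sigma$ by at least $c\epsilon$ with probability at least $1/2$, independently across edges.

Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, each of these matrices differs from $W_\sigma$ in this way on at least $n/4$ edges. Since $\epsilon\gg n^{-2}$, on this event
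$$\inf_{W'\in\mathcal P}\|W_\sigma-W'\|_F^2\ge cn\epsilon^2=c\gamma\sqrt n/M .$$

After whitening on $\mathbf 1^\perp$, the precision matrix is $I+A$. Here $A=\epsilon\sum_e\sigma_ea_ea_e^T$ for vectors satisfying $\sum_ea_ea_e^T=I$. In particular, $\|A\|\le\epsilon$. For an independent copy $A'$, Gaussian integration gives $1+\chi^2=\mathbb Ee^{MF/2}$, where
$$F=\log\det(I+A)+\log\det(I+A')-\log\det(I+A+A').$$
Expanding the logarithms,
$$F=\operatorname{tr}(AA')-\operatorname{tr}(A^2A'+AA'^2)+O(n\epsilon^4).$$
The displayed traces have mean zero, so $\mathbb EF=O(n\epsilon^4)$.

When the signs range over $[-1,1]$,
$$
\frac{\partial F}{\partial\sigma_e}=\epsilon\,a_e^T\big[(I+A)^{-1}-(I+A+A')^{-1}\big]a_e=O(\epsilon^2),
$$
and the same holds for $\sigma_e'$. There are $O(n)$ signs, so the bounded-differences inequality gives
$$1+\chi^2\le\exp(CM^2n\epsilon^4)=e^{C\gamma^2}.$$
Discarding the exceptional sign patterns changes the mixture by $o(1)$ in total variation. This proves (a).

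**(b)** Let $q=\lfloor(n-1)/2\rfloor$ and $\epsilon^2=\gamma/M\le1/4$. Let $\Pi$ be a uniform $q\times q$ permutation matrix. In a fixed orthonormal basis of $\mathbf 1^\perp$, put
$$S=\begin{pmatrix}0&\Pi\\ \Pi^T&0\end{pmatrix},$$
padded with a zero if necessary. Define $L=L_0^{1/2}(I+\epsilon S)^{-1}L_0^{1/2}$. This matrix is admissible, and $\|L-L_0\|_F^2\ge cn\epsilon^2$.

For an independent copy $S'$, Gaussian integration gives
$$
1+\chi^2=\mathbb E\det(I-\epsilon^2SS')^{-M/2}=\mathbb E\det(I-\epsilon^2\Pi\Pi'^T)^{-M}.
$$
Each cycle of length $j$ in the uniform permutation $\Pi\Pi'^T$ contributes a factor $\beta_j=(1-\epsilon^{2j})^{-M}\ge1$. By the cycle index formula, the expectation is the coefficient of $z^q$ in
$$\frac1{1-z}\exp\Big(\sum_{j\ge1}\frac{(\beta_j-1)z^j}j\Big).$$
This coefficient is at most $\exp\big(\sum_j(\beta_j-1)/j\big)\le e^{C\gamma}$, which proves (b). ∎
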